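# Sharp Non-Asymptotic Convergence of Average-Case Optimal Methods to Polyak Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scieur and Pedregosa proved that the average-case optimal method for random quadratics tends to Polyak momentum when the expected spectral density is positive on an interval $[\ell,L]$ with $\ell>0$. They left the speed of this convergence open. We bound the distance between the two methods at a given iteration, with absolute constants, for spectral distributions that may have gaps and singular parts, and for every condition number including $\ell=0$. The bound is linear in a quantity that measures how well a polynomial can reweight the spectrum into the arcsine law. It gives the optimal exponents for densities of bounded variation and for Hölder densities with zeros. The main tool is a finite-degree form of Rakhmanov's theorem with best possible constants.

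## 1. Introduction

On a random quadratic problem, the first-order method with the smallest expected error is a momentum method. Its step-sizes and momentum parameters depend on the whole expected spectral distribution of the Hessian. Polyak momentum (Polyak, 1964) needs only the two edges of the spectrum.

Scieur & Pedregosa (2020) showed that the difference disappears in the limit: if the spectral density is positive on $[\ell,L]$ and $\ell>0$, the optimal parameters tend to Polyak's. Their theorem gives no information at any finite iteration. Their experiments suggested a polynomial speed that deteriorates with the condition number $\kappa=L/\ell$, and they proposed its analysis as an open problem.

**Contributions.** We solve this problem in terms of a number $\varepsilon_t\in[0,1]$, the *defect* of the spectral distribution (Definition 1). The defect does not depend on $\kappa$, and it tends to zero exactly when the density is positive almost everywhere.

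> **Main result 1 (informal).** At iteration $t$, the step-size, momentum and one-step contraction factor of the optimal method agree with Polyak's values up to a relative error $O(\varepsilon_t+1/t)$. The constant is absolute, and the second term decays exponentially once $t\gg\sqrt\kappa$. See Theorems 3.1 and 3.2.

> **Main result 2 (informal).** The error is $O(1/t)$ for densities of bounded variation that are bounded below, even after multiplication by algebraic singularities. It is $O(t^{-s\min(\gamma,1)})$, with a logarithm at $\gamma=1$, for $s$-Hölder densities that lie below $y$ on a set of arcsine measure $O(y^\gamma)$. These orders are optimal. See Theorems 3.3 and 3.4.

**Paper organization.** The framework is recalled in §2, the theorems are stated in §3, and §4 gives examples. After an outline in §5, we prove an inequality for orthogonal polynomials in §6 and apply it in §7.

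### 1.1. Related work

The average-case framework is that of Pedregosa & Scieur (2020). Later work treats concentration of the halting time (Paquette et al., 2020) and the decay of the error when $\ell=0$ (Cunha et al., 2022). These papers do not bound the distance between the optimal parameters and Polyak's.

The theorem of Scieur and Pedregosa rests on that of Rakhmanov (1983), which was extended by Denisov (2004) and Remling (2011). These are limit theorems. Positivity alone gives no rate, because monotone recurrence coefficients may converge arbitrarily slowly and still produce a positive density (Máté & Nevai, 1983; Kreimer et al., 2009).

Rates are known under stronger assumptions. For analytic weights with algebraic singularities or jumps, the recurrence coefficients have expansions starting at order $t^{-2}$ or $t^{-1}$ (Vanlessen, 2003; Kuijlaars et al., 2004; Foulquié Moreno et al., 2010). Szegő's theory bounds their $\ell^2$ tails (Geronimus, 1961; Simon, 2005). This gives the right order for Hölder weights on the circle that are bounded below, but only $t^{-1/2}$ for a weight with a jump. Theorem 6.1 below needs no assumption on the measure and avoids this loss of a square root. To our knowledge it is new.

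Two ideas in its proof are borrowed. Testing the measure against a nonnegative polynomial comes from the proofs of Rakhmanov's theorem (Máté et al., 1985), where Hölder's inequality then costs a fractional power of the error. Reading coefficients from the phase of a sum of two Weyl functions, and bounding this phase by a reflection coefficient, comes from trace formulas (Gesztesy et al., 1995; Gesztesy & Simon, 1996). Remling (2010; 2011) applies such phases to limit points of the coefficients. We construct a second Weyl function that makes the argument work at finite degree.

**Notation.** For a measure, $\|\cdot\|$ is the total variation norm. We write $\mathbb D$ for the open unit disk, $\mathbb T$ for the unit circle and $\sigma$ for normalized arc length. The relation $a\lesssim b$ means $a\le Cb$, with $C$ depending only on the parameters fixed in the statement being proved.

## 2. The Average-Case Framework

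### 2.1. Setting

Fix $0\le\ell<L$. Let $\boldsymbol H$ be a random $d\times d$ positive definite matrix with spectrum in $[\ell,L]$, and consider
$$\min_{\boldsymbol x}\ f(\boldsymbol x)=\tfrac12(\boldsymbol x-\boldsymbol x^\star)^\top\boldsymbol H(\boldsymbol x-\boldsymbol x^\star).\tag{OPT}$$
The initial error $\boldsymbol x_0-\boldsymbol x^\star$ is independent of $\boldsymbol H$ and has second moment matrix $(R^2/d)\boldsymbol I$. The *expected spectral distribution* $\mu$ is the law of a uniformly chosen eigenvalue of $\boldsymbol H$. We assume that its support is infinite, since otherwise the optimal method terminates.

### 2.2. Optimal methods

A first-order method with predetermined coefficients satisfies $\boldsymbol x_t-\boldsymbol x^\star=P_t(\boldsymbol H)(\boldsymbol x_0-\boldsymbol x^\star)$, where $\deg P_t\le t$ and $P_t(0)=1$.

**Theorem 2.1** (Fischer, 1996; Pedregosa & Scieur, 2020). *The expected squared error is minimized for all $t$ when the $P_t$ are orthogonal with respect to $\lambda\,d\mu(\lambda)$. These polynomials satisfy*
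$$P_t=(1+m_t-h_t\lambda)P_{t-1}-m_tP_{t-2},\qquad m_1=0,\tag{1}$$
*so the optimal method is $\boldsymbol x_t=\boldsymbol x_{t-1}+m_t(\boldsymbol x_{t-1}-\boldsymbol x_{t-2})-h_t\nabla f(\boldsymbol x_{t-1})$. Its error is*
$$r_t:=R^{-2}\,\mathbb E\|\boldsymbol x_t-\boldsymbol x^\star\|^2=\int P_t^2\,d\mu=\int P_t\,d\mu .$$

### 2.3. Polyak momentum and the defect

Polyak momentum uses the constant parameters
$$m=\rho^2,\qquad h=\frac4{(\sqrt L+\sqrt\ell)^2},\qquad\text{where }\ \rho=\frac{\sqrt L-\sqrt\ell}{\sqrt L+\sqrt\ell}\in(0,1].\tag{PM}$$
We measure its distance to the optimal method by
$$\Delta_t=\max\{|\log(m_t/m)|,\ |\log(h_t/h)|\}.$$

We use the variable $\xi=(L+\ell-2\lambda)/(L-\ell)=\cos\theta$ and regard $\mu$ as a measure on $[-1,1]$. The point $\lambda=0$ becomes $\xi_0=(\rho+\rho^{-1})/2$. Let $d\omega=d\xi/(\pi\sqrt{1-\xi^2})$ be the arcsine law.

**Definition 1.** The *defect* of $\mu$ at degree $n$ is
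$$\varepsilon_n=\inf\{\|T\mu-\omega\|:\ T\text{ a polynomial},\ \deg T\le n,\ T\ge0\text{ on }[-1,1]\}.$$

**Proposition 2.2.** *Let $\mathcal Z\subset[-1,1]$ be the set where the density of the absolutely continuous part of $\mu$ vanishes. Then $\varepsilon_n$ decreases to $\omega(\mathcal Z)$.*

The proof is in Appendix A.

## 3. Non-Asymptotic Convergence to Polyak Momentum

**Theorem 3.1.** *For every $0\le\ell<L$, every $\mu$, and every $t\ge24$ with $\varepsilon_t\le1/2$,*
$$\Delta_t\ \le\ 32\,\varepsilon_t+280\,\frac{\rho^{t/12}}{t}.\tag{2}$$

**Theorem 3.2.** *Under the same assumptions,*
$$\Big|\log\frac{r_t}{\rho^2\,r_{t-1}}\Big|\ \le\ 32\,\varepsilon_t+280\,\frac{\rho^{t/12}}{t}.$$

If the density is positive almost everywhere, then $\varepsilon_t\to0$. We obtain $m_t\to m$, $h_t\to h$ and $r_t^{1/t}\to\rho^2$, which are the two theorems of Scieur & Pedregosa (2020). The constants in (2) are not optimized.

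For explicit rates, fix a function $v(\xi)=\prod_j|\xi-\xi_j|^{c_j}$ in $L^1(\omega)$, with finitely many distinct points $\xi_j\in[-1,1]$. It describes the edges and any algebraic singularities.

**Theorem 3.3.** *Let $d\mu$ be proportional to $p\,v\,d\omega$ with $p\ge0$. Fix $K\ge1$, $0<s\le1$ and $\gamma>0$. The following bounds hold for $t\ge t_0$, where $C$ and $t_0$ depend only on $v,K,s,\gamma$, and not on $\ell,L$.*

*(a) If $1/K\le p\le K$ and $p$ has total variation at most $K$, then $\Delta_t\le C/t$.*

*(b) If $|p(\xi)-p(\xi')|\le K|\xi-\xi'|^s$ for all $\xi,\xi'$, and $\omega\{p\le y\}\le Ky^\gamma$ for all $y>0$, then*
$$\Delta_t\le C\beta_t,\qquad \beta_t=\begin{cases}t^{-s\gamma},&\gamma<1,\\ t^{-s}\log t,&\gamma=1,\\ t^{-s},&\gamma>1.\end{cases}$$

*(c) If all $\xi_j\in\{-1,1\}$, $1/K\le p\le K$, $p$ is $K$-Lipschitz and $p'$ has total variation at most $K$, then $\Delta_t\le C\min\{1/t,\ \sqrt\kappa/t^2\}$.*

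None of these orders in $t$ can be improved uniformly over its class.

**Theorem 3.4.** *Fix $0<\ell<L$, $s$ and $\gamma$, and let $v=1$. There are $K,c>0$ such that, for every large $t$, the classes (a), (b), (c) contain distributions for which $\max\{\Delta_t,\Delta_{t+1}\}$ is at least $c/t$, $c\beta_t$ and $c/t^2$, respectively.*

The proof of Theorem 3.3(b) shows that $\varepsilon_t\lesssim\beta_t$. Hence the linear dependence on the defect in (2) is also optimal.

## 4. Examples

**Jacobi densities.** The experiments of Scieur and Pedregosa use densities proportional to $(1-\xi)^a(1+\xi)^b$. These belong to class (c), so $\Delta_t\lesssim\min\{1/t,\sqrt\kappa/t^2\}$. This proves the polynomial decay they observed and limits the effect that conditioning can have on it.

**Gaps.** If $\omega(\mathcal Z)<1/2$, then $\limsup\Delta_t\le32\,\omega(\mathcal Z)$. Gaps of small total measure therefore have a small effect, whatever their number and position.

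**The second term in (2) is needed.** Take $\mu=\omega$ and $\ell=0$. Then $\varepsilon_t=0$ and $P_t=\sin((t+\frac12)\theta)/((2t+1)\sin\frac\theta2)$. This gives $m_t=(2t-3)/(2t+1)$, whereas $m=1$.

## 5. Proof sketch

We lift $\lambda\,d\mu$ to the unit circle, where it is described by its Verblunsky coefficients $\alpha_n$. Each $\alpha_n$ is the value at the origin of an analytic function $f_n$.

Given a polynomial $T$ from Definition 1, we construct a companion function $g$ with $g(0)=0$, whose boundary values are close to $\overline{f_n}$. From $f_n$ and $g$ we form a function with positive real part whose phase is small on average over the circle. Its phase at the origin determines $|\alpha_n|$, so the mean value property bounds $|\alpha_n|$ linearly in the defect (§6).

The parameters $m_t,h_t$ are then obtained from the $\alpha_n$ by a scalar recursion. Its contraction degenerates as $\kappa\to\infty$, but it is monotone, and comparison with constant barriers gives bounds free of $\kappa$ (§7.1).

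## 6. Non-asymptotic results for orthonormal polynomials

Let $\nu$ be a probability measure on $\mathbb T$ with infinite support. For a finite measure $\eta$, write $\mathcal C[\eta](z)=\int\frac{\zeta+z}{\zeta-z}\,d\eta(\zeta)$. For a polynomial of degree $n$, write $\Phi^*(z)=z^n\overline{\Phi(1/\bar z)}$.

We use the following standard facts (Simon, 2005, §§1.5, 1.7, 3.1, 3.2). The monic orthogonal polynomials of $\nu$ satisfy
$$\Phi_{n+1}=z\Phi_n-\bar\alpha_n\Phi_n^*,\qquad|\alpha_n|<1.\tag{3}$$
Let $\varphi_n$ be the orthonormal polynomials and $\psi_n$ those of the second kind. Then $\varphi_n^*$ has no zeros in $\overline{\mathbb D}$, and
$$\varphi_n\psi_n^*+\varphi_n^*\psi_n=2z^n,\qquad \mathcal C[\nu]=\frac{\psi_n^*+zf_n\psi_n}{\varphi_n^*-zf_n\varphi_n}.\tag{4}$$
Here the Schur iterate $f_n:\mathbb D\to\mathbb D$ is analytic, with $f_n(0)=\alpha_n$ and $f_n'(0)=(1-|\alpha_n|^2)\alpha_{n+1}$.

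**Theorem 6.1.** *For every $n\ge0$ and every trigonometric polynomial $T\ge0$ of degree at most $n$,*
$$\arcsin|\alpha_n|\ \le\ \frac\pi2\,\|(T\nu-\sigma)_-\|+\|(T\nu-\sigma)_+\|\ \le\ \frac\pi2\|T\nu-\sigma\|.$$

**Remark 1.** Both constants in the first inequality are best possible, already for constant $T$. Let $\nu$ be uniform on an arc of measure $1-\varepsilon$. The arc has capacity $\cos(\pi\varepsilon/2)$, which bounds $\limsup\|\Phi_n\|_{L^2(\nu)}^{1/n}$. Since $\|\Phi_n\|_{L^2(\nu)}^2=\prod_{j<n}(1-|\alpha_j|^2)$, we get $\sup_n|\alpha_n|\ge\sin(\pi\varepsilon/2)$. For the second constant, take $\nu\propto\sigma+\varepsilon\delta_1$, for which $\alpha_0=\varepsilon/(1+\varepsilon)$, and let $\varepsilon\to0$.

We first construct the companion function. Boundary values are nontangential limits. They exist and are finite almost everywhere for analytic functions that are bounded or have nonnegative real part.

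**Lemma 1.** *Let $T\ge0$ be a nonzero trigonometric polynomial of degree at most $n$, and let $M=\mathcal C[T\nu]$. Let $N$ be analytic in $\mathbb D$ with $\inf\operatorname{Re}N>0$. There is an analytic $g:\mathbb D\to\mathbb D$ with $g(0)=0$ such that, for every $\tau\in\mathbb T$, the function*
$$\Omega_\tau=\frac{1+\tau f_n}{1-\tau f_n}+\frac{1+\bar\tau g}{1-\bar\tau g}=\frac{2(1-f_ng)}{(1-\tau f_n)(1-\bar\tau g)}$$
*satisfies*
$$|\arg\Omega_\tau|\le\Theta_N:=\arcsin\frac{|M-\bar N|}{|M+N|}\quad\text{a.e. on }\mathbb T.\tag{5}$$
*If $\deg T\le n-1$, then also $g'(0)=-\bar\alpha_{n-1}$.*

*Proof.* We drop the index $n$ from $\varphi_n,\psi_n,f_n$ and view $T$ as a Laurent polynomial. The function
$$W(z)=M(z)-T(z)\,\mathcal C[\nu](z)=\int\frac{\zeta+z}{\zeta-z}\,(T(\zeta)-T(z))\,d\nu(\zeta)$$
is a Laurent polynomial, and it is purely imaginary on $\mathbb T$. Set $X=W+T\psi^*/\varphi^*$. This rational function has no pole in $\overline{\mathbb D}\setminus\{0\}$. By (4),
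$$M-X=\frac{2z^{n+1}Tf}{\varphi^*(\varphi^*-zf\varphi)}.\tag{6}$$
Since $z^nT$ is a polynomial, $X$ has no pole at $0$ either. On $\mathbb T$, the first identity in (4) gives $\operatorname{Re}X=T/|\varphi|^2\ge0$. Hence $\operatorname{Re}X\ge0$ in $\mathbb D$.

Put $b=z\varphi/\varphi^*$ and define
$$g=b-\frac{2z^{n+1}T}{(\varphi^*)^2\,(X+N)}.$$
This function is analytic and bounded in $\mathbb D$, and $g(0)=0$. If $\deg T\le n-1$, the second term is $O(z^2)$, so $g'(0)=\Phi_n(0)=-\bar\alpha_{n-1}$.

On $\mathbb T$ we have $|b|=1$ and $z^{n+1}T/(\varphi^*)^2=b\operatorname{Re}X$. Consider a point of $\mathbb T$ where $T>0$ and all boundary values exist. There, (6) and the definition of $g$ give
$$bf=\Lambda(M),\qquad b\bar g=\Lambda(\bar N),\qquad\text{where }\ \Lambda(w)=\frac{w-X}{w+\bar X}.$$
The map $\Lambda$ sends the right half-plane conformally onto $\mathbb D$. Thus $|g|<1$ almost everywhere on $\mathbb T$, and $g$ maps $\mathbb D$ into $\mathbb D$. In particular $\operatorname{Re}\Omega_\tau>0$ in $\mathbb D$.

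If $\operatorname{Re}M=0$ at the point considered, then $\Theta_N=\pi/2$ and (5) is immediate. Otherwise set
$$w_1=\frac{1+\tau f}{1-\tau f},\qquad w_2=\frac{1+\tau\bar g}{1-\tau\bar g}.$$
These are the images of $M$ and $\bar N$ under the same automorphism of the right half-plane. Such automorphisms preserve the pseudo-hyperbolic distance $|w-w'|/|w+\overline{w'}|$. Since $\Omega_\tau=w_1+\bar w_2$,
$$|\sin\arg\Omega_\tau|=\frac{|\operatorname{Im}(w_1-w_2)|}{|w_1+\bar w_2|}\le\frac{|w_1-w_2|}{|w_1+\bar w_2|}=\frac{|M-\bar N|}{|M+N|}.\qquad\square$$

*Proof of Theorem 6.1.* The case $T=0$ is trivial. Otherwise, $\arg\Omega_\tau$ is a bounded harmonic function and $\Omega_\tau(0)=2/(1-\tau\alpha_n)$. The maximum of $|\arg(1-\tau\alpha_n)|$ over $\tau$ is $\arcsin|\alpha_n|$. The mean value property and (5) give
$$\arcsin|\alpha_n|\le\int\Theta_N\,d\sigma.\tag{7}$$

It remains to choose $N$. Write the Jordan decomposition as $T\nu-\sigma=\eta-u\sigma$, with $\eta\ge0$ and $0\le u\le1$. Set
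$$U=\mathcal C[u\sigma],\qquad Y=1+\mathcal C[\eta],\qquad N=U+1/Y.$$
Then $M=Y-U$ and $M+N=Y+1/Y$. Moreover $\operatorname{Re}Y\ge1$ and $0<\operatorname{Re}(1/Y)\le1$. Inequality (7) holds for $N+\delta$ with $\delta>0$, and hence for $N$ by dominated convergence.

Almost everywhere on $\mathbb T$ we have $\operatorname{Re}U=u$, so
$$\cos^2\Theta_N=\frac{4(\operatorname{Re}Y-u)(\operatorname{Re}(1/Y)+u)}{|Y+1/Y|^2}\ \ge\ (1-u)(1+u)\,\frac{4(\operatorname{Re}Y)^2}{|Y^2+1|^2}.$$
The analytic function
$$\frac{Y+i}{Y-i}=\frac{|Y|^2-1+2i\operatorname{Re}Y}{|Y-i|^2}$$
takes values in the first quadrant. Therefore $\vartheta=\frac\pi2-\arg\frac{Y+i}{Y-i}$ is harmonic, lies in $[0,\frac\pi2]$, and satisfies $\cos\vartheta=2\operatorname{Re}Y/|Y^2+1|$. It follows that
$$\cos\Theta_N\ge\cos(\arcsin u)\cos\vartheta\ge\cos(\arcsin u+\vartheta).$$
Hence $\Theta_N\le\arcsin u+\vartheta\le\frac\pi2u+\vartheta$. Finally,
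$$\int\vartheta\,d\sigma=\vartheta(0)=2\arctan(1+\|\eta\|)-\frac\pi2\le\|\eta\|.\qquad\square$$

For Theorem 3.3(c) we need a variant that gives less weight to the edges.

**Corollary 1.** *Suppose that all Verblunsky coefficients are real, that $T\ge0$ is nonzero of degree at most $n-1$, and that $T\nu=w\sigma$ with $w\le3/2$. Then*
$$|(1-\alpha_n)\alpha_{n+1}-(1+\alpha_n)\alpha_{n-1}|\le\pi\int|w-1|\,|\sin\theta|\,d\sigma .$$

*Proof.* Apply Lemma 1 with $N=2-M$, so that $\operatorname{Re}N\ge\frac12$ and $\Theta_N=\arcsin|w-1|$. The values of $f_n,g$ and their derivatives at $0$ give
$$(\log\Omega_{-1})'(0)=(1+\alpha_n)\alpha_{n-1}-(1-\alpha_n)\alpha_{n+1}.$$
This real number equals $2\int\arg\Omega_{-1}\,\sin\theta\,d\sigma$. Now use (5). $\square$

## 7. Non-asymptotic results on optimal methods

### 7.1. Proof of Theorem 3.1

#### 7.1.1. From the circle to residual polynomials

Let $\nu$ be the even probability measure on $\mathbb T$ whose image under $\xi=\cos\theta$ is proportional to $(\xi_0-\xi)\mu$, that is, to $\lambda\mu$. Its coefficients $\alpha_n$ are real. Lifting to even measures preserves total variation and sends $\omega$ to $\sigma$.

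Let $\pi_t$ be the monic orthogonal polynomials of $\lambda\mu$ in the variable $x=2\xi$, with recurrence $\pi_{t+1}=(x-B_{t+1})\pi_t-A_t^2\pi_{t-1}$. Put $S_n=\Phi_n^*+z\Phi_n$ and $\alpha_{-1}=-1$. The Szegő and Geronimus relations (Simon, 2005, §13.1) state that, for $t\ge1$,
$$\begin{aligned}\pi_t(z+1/z)&=z^{-t}S_{2t-1}(z),\\ A_t^2&=(1-\alpha_{2t-3})(1-\alpha_{2t-2}^2)(1+\alpha_{2t-1}),\\ B_{t+1}&=(1-\alpha_{2t-1})\alpha_{2t}-(1+\alpha_{2t-1})\alpha_{2t-2}.\end{aligned}\tag{8}$$

With $x_0=\rho+1/\rho$, we have $P_t=\pi_t(x)/\pi_t(x_0)$ and $x=x_0-h\lambda/\rho$. Comparing with (1) gives
$$u_t:=\frac h{h_t}=\frac{\rho\,\pi_t(x_0)}{\pi_{t-1}(x_0)}=\frac{S_{2t-1}(\rho)}{S_{2t-3}(\rho)},\qquad\frac{m_t}m=\frac{A_{t-1}^2}{u_tu_{t-1}}.\tag{9}$$

Let $\tilde S_n=\Phi_n^*+\Phi_n$ and $G_n=S_n(\rho)/\tilde S_n(\rho)$. By (3) and induction, $\Phi_n(\rho)/\Phi_n^*(\rho)\in(-1,1]$. Hence $G_n\ge(1+\rho)/2$. Again by (3),
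$$\tilde S_{n+1}=(1-\alpha_n)S_n,\qquad S_{n+1}=(1+z)S_n-z(1+\alpha_n)\tilde S_n .$$
Therefore $S_{n+1}(\rho)/S_n(\rho)=(1-\alpha_n)G_{n+1}$, and
$$G_{n+1}=\Gamma_{\alpha_n}(G_n),\qquad\Gamma_\alpha(G)=\frac{1+\rho-\rho(1+\alpha)/G}{1-\alpha}.$$
Substituting in (9) yields
$$\begin{aligned}\frac h{h_t}&=(1-\alpha_{2t-3})(1-\alpha_{2t-2})\,G_{2t-2}G_{2t-1},\\ \frac{m_t}m&=\frac{(1+\alpha_{2t-4})(1+\alpha_{2t-3})}{(1-\alpha_{2t-3})(1-\alpha_{2t-2})\,G_{2t-4}G_{2t-3}G_{2t-2}G_{2t-1}}.\end{aligned}\tag{10}$$

#### 7.1.2. Stability of the recurrence

**Lemma 2.** *Suppose $|\alpha_n|\le a<1$ for all $n\ge n_0$, and let $E=(1+a)/(1-a)$. Then, for $k\ge1$,*
$$|\log G_{n_0+k}|\le\log E+2\rho^{k/4}/k.$$

*Proof.* The function $\Gamma_\alpha(G)$ increases in $G>0$. Its derivative in $\alpha$ is $(1+\rho-2\rho/G)/(1-\alpha)^2$, which is nonnegative for $G\ge(1+\rho)/2$. So $\Gamma_{-a}(G_n)\le G_{n+1}\le\Gamma_a(G_n)$ for $n\ge n_0$.

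For the upper bound, note that
$$\Gamma_a(E)=\frac{1+\rho a}{1-a}\le E,\qquad\Gamma_a(E+y)-\Gamma_a(E)=\frac{\rho y}{E+y}.$$
Thus $y_n=(G_n-E)_+$ satisfies $y_{n+1}\le\rho y_n/(1+y_n)$. By induction and the AM–GM inequality,
$$y_{n_0+k}\le\Big(\sum_{j=1}^k\rho^{-j}\Big)^{-1}\le\frac{\rho^{k/2}}k .$$
We conclude from $G_n\le E(1+y_n)$.

For the lower bound, note that
$$\Gamma_{-a}(1/E)=\frac{1-\rho a}{1+a}\ge\frac1E,\qquad\Gamma_{-a}(1/E)-\Gamma_{-a}(G)=\frac{\rho\,(1/E-G)}G.$$
Thus $y_n'=(1/E-G_n)_+$ satisfies $y'_{n+1}\le\frac{2\rho}{1+\rho}y_n'\le\sqrt\rho\,y_n'$. Also $y'_{n_0}\le(1-\rho)/2$. Since $k(1-\rho)\rho^{k/4}\le4/e<2$, we get $y'_{n_0+k}\le\rho^{k/4}/k$. We conclude from $1/E\le G_n(1+2y_n')$. $\square$

#### 7.1.3. Bounding the parameters

The defect refers to $\mu$, whereas $\nu$ comes from $\lambda\mu$, so we must remove the factor $\lambda$. Let $J=\lceil t/4\rceil\ge6$, let $U_{J-1}(\cos\theta)=\sin(J\theta)/\sin\theta$, and set
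$$\Pi_J(\xi)=U_{J-1}(\xi)^2/U_{J-1}(\xi_0)^2 .$$
We have $U_{J-1}(\xi_0)=\sum_{j=0}^{J-1}\rho^{2j-J+1}$. The AM–GM inequality, applied to all terms and then to the largest $\lceil J/2\rceil$ terms, shows that this sum is at least $J$ and at least $\frac J2\rho^{-(J-1)/2}$.

On $[-1,1]$ we have $|U_{J-1}|\le J$, so $0\le\Pi_J\le1$. Since $\int U_{J-1}^2\,d\omega=J$,
$$\int\Pi_J\,d\omega\le\min\Big\{\frac1J,\frac{2\rho^{(J-1)/2}}J\Big\}\le\min\Big\{\frac16,\frac{8\rho^{t/12}}t\Big\}.$$

Let $T\ge0$ have degree at most $t$. Then $\tilde T=T(1-\Pi_J)/(\xi_0-\xi)$ is a polynomial of degree at most $n_0=t+2J-3$, nonnegative on $[-1,1]$. It satisfies
$$\tilde T\,(\xi_0-\xi)\mu-\omega=(1-\Pi_J)(T\mu-\omega)-\Pi_J\,\omega .$$
Apply Theorem 6.1 to the appropriate constant multiple of $\tilde T$ and take the infimum over $T$. For all $n\ge n_0$ this gives
$$|\alpha_n|\le a:=\sin(\pi\varepsilon'/2),\qquad\varepsilon'=\varepsilon_t+\int\Pi_J\,d\omega\le\frac23 .$$

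As a function of $\varepsilon'$, $\log E$ is convex, vanishes at $0$, and equals $2\log(2+\sqrt3)<8/3$ at $2/3$. Hence $\log E\le4\varepsilon'$.

Every index in (10) is at least $n_0+k$, where $k=t-2J-1\ge t/3$. For these indices $|\log(1\pm\alpha_n)|\le\log E$. Lemma 2 now gives
$$\Delta_t\le8\log E+\frac{8\rho^{k/4}}k\le32\,\varepsilon_t+(256+24)\frac{\rho^{t/12}}t.\qquad\square$$

### 7.2. Proof of Theorem 3.2

Let $D_j=r_{j-1}-r_j\ge0$. As in Scieur & Pedregosa (2020), we integrate (1) against $\mu$ and use orthogonality. This gives $D_{j+1}=m_{j+1}D_j$ for $j\ge1$.

Since $\mu$ has no atom at $\lambda=0$, we have $0<r_j\le\int(1-\lambda/L)^{2j}d\mu\to0$. Therefore
$$\frac{r_t}{r_{t-1}}=\frac{\sum_{j\ge t}m_{j+1}D_j}{\sum_{j\ge t}D_j}.$$
This is a weighted average of $m_{t+1},m_{t+2},\dots$. The right side of (2) is nonincreasing in $t$, so the claim follows from Theorem 3.1. $\square$

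### 7.3. Proof of Theorem 3.3

We approximate $1/v$ and $1/p$ separately. The first step is proved in Appendix B.

**Lemma 3.** *Write $\xi_j=\cos\theta_j$ with $\theta_j\in[0,\pi]$. For each $n\ge1$ there is a polynomial $V_n$ of degree $O(n)$, nonnegative on $[-1,1]$, such that*
$$0\le1-V_nv\lesssim\sum_j(1+n|\theta-\theta_j|)^{-4}\quad\text{for a.e. }\theta\in[0,\pi].$$

Let $\mathcal J_n$ be the Jackson kernel. It is an even nonnegative trigonometric polynomial of degree at most $n$, with $\int\mathcal J_n\,d\sigma=1$ and $\int y^2\mathcal J_n(y)\,d\sigma(y)\lesssim n^{-2}$.

View $p$ as an even function of $\theta$ and set $R_n=\mathcal J_n*(p+\delta)^{-1}$. This is a polynomial in $\xi$, nonnegative on $[-1,1]$. By Fubini's theorem,
$$\int|R_np-1|\,d\omega\le\iint\mathcal J_n(y)\,\frac{|p(\theta+y)-p(\theta)|+\delta}{p(\theta)+\delta}\,d\sigma(\theta)\,d\sigma(y).\tag{11}$$
Moreover $|V_nv\,R_np-1|\le|R_np-1|+(1-V_nv)$. So the defect at some degree $O(n)$ is at most the right side of (11) plus $O(1/n)$.

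**(a)** Take $\delta=0$. Since $\int|p(\theta+y)-p(\theta)|\,d\sigma\lesssim|y|$, we obtain $\varepsilon_t\lesssim1/t$. Apply Theorem 3.1.

**(b)** Take $\delta=n^{-s}$. Up to a constant, the right side of (11) is at most
$$\int\frac{\delta\,d\omega}{p+\delta}=\int_0^\infty\frac{\delta\,\omega\{p\le y\}}{(y+\delta)^2}\,dy\le\int_0^\infty\frac{\delta\min\{1,Ky^\gamma\}}{(y+\delta)^2}\,dy\lesssim\beta_n .$$
Hence $\varepsilon_t\lesssim\beta_t$. Apply Theorem 3.1, noting that $1/t\lesssim\beta_t$.

**(c)** Part (a) gives $\Delta_t\lesssim1/t$, so we may assume $\rho<1$. Take $\delta=0$. As a function of $\theta$, $1/p$ has a bounded derivative of bounded variation. Its second differences with step $y$ are therefore $O(y^2)$ in $L^1$. Since $\mathcal J_n$ is even,
$$\sup|R_np-1|\lesssim n^{-1},\qquad\int|R_np-1|\,d\omega\lesssim n^{-2}.$$

Let $T$ be the multiple of $V_nR_n(1-\Pi_n^2)/(\xi_0-\xi)$ for which $T\nu=w\sigma$ with $w=V_nv\,R_np\,(1-\Pi_n^2)$. It has degree $O(n)$. We have $\Pi_n^2\le\min\{1,|n\sin\theta|^{-4}\}$, and all $\theta_j$ lie in $\{0,\pi\}$. So for large $n$,
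$$w\le\tfrac32,\qquad\int|w-1|\,d\sigma\lesssim n^{-1},\qquad\int|w-1||\sin\theta|\,d\sigma\lesssim n^{-2}.$$
Theorem 6.1 gives $|\alpha_k|\lesssim1/k$. Corollary 1 then gives $|\alpha_{k+1}-\alpha_{k-1}|\lesssim k^{-2}$. By (8), $|A_t^2-1|+|B_t|\lesssim t^{-2}$.

The recurrence for $\pi_t$ reads
$$u_{t+1}=1+\rho^2-\rho B_{t+1}-\rho^2A_t^2/u_t.$$
Since $|u_t-1|\lesssim1/t$, we have $u_t\ge\max\{\rho,\frac12\}$ for $t\ge t_1:=C/(1-\rho)$, with $C$ large enough. For such $t$,
$$|u_{t+1}-1|\le\rho\,|u_t-1|+O(t^{-2}).$$
For $t\ge2t_1$, iterating from $\lceil t/2\rceil$ gives
$$|u_t-1|\lesssim\frac{\rho^{\lfloor t/2\rfloor}}t+\frac1{(1-\rho)t^2}\lesssim\frac1{(1-\rho)t^2}\le\frac{\sqrt\kappa}{t^2}.$$
For $t<2t_1$, the same bound follows from $|u_t-1|\lesssim1/t$. Equation (9) completes the proof. $\square$

### 7.4. Proof of Theorem 3.4

We take $\lambda\mu\propto w\,\omega$, that is, $p=w/(\xi_0-\xi)$. Since $\xi_0>1$ is fixed, it suffices to check the class conditions for $w$. By (9), $|\log A_t^2|\le3\max\{\Delta_t,\Delta_{t+1}\}$, so it suffices to bound $\log A_t^2$ from below.

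#### 7.4.1. A resonant perturbation

Let $t\ge5$. Let $q$ be a real polynomial of degree at most $t$, with $q(0)>0$ and no zeros in $\overline{\mathbb D}$. On $\mathbb T$, set $w_0=|q|^{-2}$ and $\chi=\arg q$.

For $2n>t$, the orthonormal polynomials of $w_0\,\omega$ are $Q_n=\sqrt2\operatorname{Re}(e^{in\theta}\bar q)$ (Szegő, 1975, §2.6). Their leading coefficient in $x$ does not depend on $n$, so $A_t=1$ for the weight $w_0$. Also $Q_n^2w_0\le2$. Define
$$\Psi=(Q_t^2-Q_{t-1}^2)\,w_0=-2\sin\theta\,\sin\big((2t-1)\theta-2\chi\big).$$
For $0<\delta\le\frac18\min w_0$, put $w=w_0+\delta\Psi=(1+g)w_0$. Then $|g|\le\frac14$.

Let $\mathcal N_n(w)$ be the minimum of $\int P^2w\,d\omega$ over monic polynomials $P$ of degree $n$ in $x$. Then $A_t^2=\mathcal N_t(w)/\mathcal N_{t-1}(w)$. Testing with a multiple of $Q_{t-1}$ gives
$$\frac{\mathcal N_{t-1}(w)}{\mathcal N_{t-1}(w_0)}\le1+\int g\,Q_{t-1}^2w_0\,d\omega .$$
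Every monic $P$ of degree $t$ satisfies $\int PQ_tw_0\,d\omega=\mathcal N_t(w_0)^{1/2}$. By Cauchy–Schwarz and the inequality $(1+g)^{-1}\le1-g+2g^2$,
$$\frac{\mathcal N_t(w_0)}{\mathcal N_t(w)}\le\int\frac{Q_t^2w_0}{1+g}\,d\omega\le1-\int g\,Q_t^2w_0\,d\omega+4\int g^2d\omega .$$
Taking logarithms, we obtain for the weight $w$
$$\log A_t^2\ge\int(g\Psi-4g^2)\,d\omega\ge\frac\delta2\int\frac{\Psi^2}{w_0}\,d\omega=\delta\int\frac{1-\xi^2}{w_0}\,d\omega.\tag{12}$$
For the last equality, write
$$\Psi^2/w_0=2\sin^2\theta\,\big(|q|^2-\operatorname{Re}(z^{4t-2}\bar q^{\,3}/q)\big).$$
The function $\sin^2\theta\,z^{4t-2}\bar q^{\,3}/q$ extends analytically to $\overline{\mathbb D}$ and vanishes at $0$ to order at least $t-4$. Its integral is therefore zero.

Suppose now that $|\chi'|\lesssim t$. The factor $\sin((2t-1)\theta-2\chi)$ vanishes at $0$ and $\pi$, so it is $O(t|\sin\theta|)$. Hence $|d\Psi/d\xi|\lesssim t$. Since $|\Psi|\le2$, the $s$-Hölder constant of $\Psi$ is $O(t^s)$.

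#### 7.4.2. Choice of the base weight

First take $q=1$. Then $w\in[\frac34,\frac54]$, and (12) gives $\log A_t^2\ge\delta/2$.

- For (a), take $\delta=t^{-1}/8$. Then $w$ is uniformly Lipschitz.
- For (b) with $\gamma>1$, take $\delta=t^{-s}/8$.
- For (c), take $\delta=t^{-2}/8$. Here $d\Psi/d\xi$ is a polynomial of degree less than $2t$ and of size $O(t)$, so its total variation is $O(t^2)$.

It remains to treat (b) with $\gamma\le1$. Let $\eta=t^{-s\gamma}$ if $\gamma<1$, and $\eta=t^{-s/2}$ if $\gamma=1$. Let $q$ be the Taylor polynomial of order $t$ of $(1+(1-\eta)z^2)^{-1/(2\gamma)}$.

Since $t\eta$ is a positive power of $t$, the truncation error and its first two derivatives decay faster than any power of $t$, uniformly on $\overline{\mathbb D}$. So for large $t$, the polynomial $q$ has no zeros there and $|\chi'|\lesssim1/\eta\le t$. Moreover,
$$w_0=\big(\eta^2+4(1-\eta)\xi^2\big)^{1/(2\gamma)}$$
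up to an error in $C^1[-1,1]$ that decays faster than any power of $t$.

Thus $w_0$ is uniformly Lipschitz and comparable to $(\eta+|\xi|)^{1/\gamma}\ge t^{-s}$. Take $\delta=ct^{-s}$ with $c$ small. Then $w$ has a bounded $s$-Hölder constant. Also $w\gtrsim|\xi|^{1/\gamma}$, which gives $\omega\{w\le y\}\lesssim y^\gamma$. Finally, by (12),
$$\log A_t^2\gtrsim t^{-s}\int_0^{1/2}(\eta+\xi)^{-1/\gamma}\,d\xi\gtrsim\beta_t.\qquad\square$$

## 8. Conclusion and future work

The distance from the average-case optimal method to Polyak momentum is bounded by the defect of the spectrum and an explicit transient, with constants that do not depend on conditioning. This turns the limit theorem of Scieur and Pedregosa into a finite-time statement, and it determines the exponent of convergence in several natural classes.

Our lower bounds are for fixed $\kappa$ and choose a different distribution for each $t$. A particular distribution can converge faster than its defect suggests, as class (c) shows. It would also be interesting to treat spectra with large gaps, where the natural limit is a periodic or almost periodic momentum method.

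## A. Proof of Proposition 2.2

Write $\mu=w\omega+\mu_s$, where $\mu_s$ is carried by an $\omega$-null set $F$. The sequence $\varepsilon_n$ is nonincreasing. Every measure $T\mu$ vanishes on $\mathcal Z\setminus F$, so $\varepsilon_n\ge\omega(\mathcal Z)$.

Conversely, let $g=1/w$ outside $\mathcal Z\cup F$, and $g=0$ on that set. Then $g\in L^1(\mu)$ and $\|g\mu-\omega\|=\omega(\mathcal Z)$. The function $g$ is an $L^1(\mu)$ limit of nonnegative continuous functions, and hence of polynomials that are nonnegative on $[-1,1]$. $\square$

## B. Proof of Lemma 3

We first treat a single factor $|\sin(\theta/2)|^c$ with $c>-1$ and $|\theta|\le\pi$. Put $y=\sin^2(\theta/2)$ and $b=1+c/2$. Fix an integer $r\ge b+2$ and let $J=\lceil n/r\rceil$. The function
$$k(y)=\Big(\frac{\sin(J\theta/2)}{J\sin(\theta/2)}\Big)^{2r}$$
is a polynomial in $y$ of degree $r(J-1)\le n-1$.

Let $I(y)=\int_0^yx^{b-1}k(x)\,dx$. Then $V=y^{-c/2}I(y)/I(1)$ is a polynomial in $y$ of degree at most $n$, nonnegative on $[0,1]$. It satisfies $V\,|\sin(\theta/2)|^c=I(y)/I(1)\le1$.

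Since $k\gtrsim1$ on $[0,J^{-2}/4]$, we have $I(1)\gtrsim J^{-2b}$. Since $k(x)\le(J^2x)^{-r}$, we have $I(1)-I(y)\lesssim J^{-2r}y^{b-r}$. Therefore
$$0\le1-V\,|\sin(\theta/2)|^c\lesssim\min\{1,(J^2y)^{b-r}\}\lesssim(1+n|\theta|)^{-4}.$$

For the general case, use
$$|\xi-\xi_j|=2\,\big|\sin\tfrac{\theta-\theta_j}2\big|\,\big|\sin\tfrac{\theta+\theta_j}2\big|.$$
For an interior point $\xi_j$, take $2^{-c_j}V(\theta-\theta_j)V(\theta+\theta_j)$ with $c=c_j$. For an endpoint, take $2^{-c_j}V(\theta-\theta_j)$ with $c=2c_j$. In both cases $c>-1$, because $v\in L^1(\omega)$.

These functions are even in $\theta$, so they are polynomials in $\xi$. Let $V_n$ be their product. The claim follows from $1-\prod a_i\le\sum(1-a_i)$ for $a_i\in[0,1]$. $\square$
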